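# Stationary versus Non-Stationary Regret in Discounted MDPs: A Cubic Lower Bound and a Matching Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner in a discounted Markov decision process can be judged by the rewards it goes on to collect, or by the value of the stationary policy it holds at each step. The known comparison between the two regrets covers only learners that seldom switch policies. We determine how far it can be extended. Let $H$ be the effective horizon, $T$ the number of steps and $N$ the number of candidate models. We construct a class on which the first regret can be zero, while the second is $\Omega(\min\{HT,H^3\log N\})$ for every learner. This is tight: any learner can be equipped with stationary policies, with no change to its actions, at the price of a factor $1+\epsilon$ and an additive $O(H^3\log N/\epsilon)$. Slow switching cannot provide such a conversion, because it can raise constant regret to linear regret on a class of $T^2$ models. In the opposite direction, the worst-case loss is a factor $\Theta(H)$.

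## 1 Introduction

A learner that explores a discounted Markov decision process (MDP) produces a stream of rewards and a sequence of stationary policies, any of which could be frozen and deployed. In episodic learning, a policy is kept until the next reset, so its value is also the expected reward collected. Without resets, the learner may revise a policy before its consequences unfold, and the two quantities come apart. Throughout, $\gamma$ is the discount factor, $H=1/(1-\gamma)$, and $S$ and $A$ are the numbers of states and actions.

### 1.1 Two Regret Metrics in Infinite-Horizon MDPs

The *non-stationary regret* $R_{\rm NS}$ compares the optimal value of the current state with the learner's actual future rewards (He et al., 2021; see also Liu and Su, 2020). The *stationary regret* $R$ compares it with the value of the current policy (Kash et al., 2022).

Ji and Li (2023) gave a model-free algorithm with $R=\widetilde O(\sqrt{SAH^3T})$. Their Remark 1 points out that a formal conversion between the metrics is missing, and suggests that $R_{\rm NS}$ is the easier one to control. Zamir et al. (2026) also note the lack of a direct translation.

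### 1.2 Conversion by Slow Switching

In their Appendix A, Ji and Li compare the metrics for learners that rarely change policy. Each switch contributes about $H^2$ to the difference. Their argument gives nothing for a learner that switches at a constant fraction of the steps.

### 1.3 Burn-in Cost of a Stationary Guarantee

Suppose the MDP is one of $N$ known candidates. There are only $\log N$ nats to learn, so one might expect about $\log N$ switches to suffice. Passing from $R_{\rm NS}$ to $R$ would then cost about $H^2\log N$. We show that both expectations are false.

### 1.4 Summary of Contributions

> *Can a guarantee on collected rewards always be turned into a guarantee on stationary policies, and what is the smallest possible price?*

**Theorem (informal).** *On every class of $N$ discounted MDPs, the minimax regrets satisfy*
$$R^\star_{\rm NS}/H-H\ \le\ R^\star\ \le\ (1+\epsilon)R^\star_{\rm NS}+O(H^3\log N/\epsilon).$$
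*Neither the factor $H$ on the left nor the term $H^3\log N$ on the right can be improved by more than a constant.*

The main result is the lower bound $H^3\log N$. Beyond this burn-in cost, the stationary regret is the easier of the two, including in its leading constant. Formal statements are in Section 4.

| Result | Learners covered | Statement |
|---|---|---|
| Ji and Li (2023) | at most $K$ switches | $\lvert R-R_{\rm NS}\rvert=\widetilde O(KH^2+\sqrt{H^3T})$ |
| **Theorem 1** | all | $R=\Omega(\min\{HT,H^3\log N\})$ on a class with $R^\star_{\rm NS}=0$ |
| **Theorem 2** | all, after conversion | $R\le(1+\epsilon)R_{\rm NS}+O(H^3\log N/\epsilon)$ |
| **Theorem 3** | at most $T/64$ switches | $R=\Omega(HT)$ on a class with $N\le T^2$ and $R^\star\le H^2$ |
| **Theorem 4** | all | $R_{\rm NS}\le HR+H^2$, and the factor $H$ is needed |

*Table 1: Comparisons of the two regrets. The first row concerns realized regrets, and the others concern expectations.*

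### 1.5 Related work

**Regret in discounted MDPs.** He et al. (2021) established the tabular minimax rate for $R_{\rm NS}$. Zamir et al. (2026) obtained bounds that adapt to the variance and the span of the optimal value function. Proposition 1 limits such adaptation for $R$.

**Low-switching algorithms.** Tabular episodic learning needs only logarithmically or doubly logarithmically many switches in $T$ (Bai et al., 2019; Qiao et al., 2022). These counts also grow with $SA$. Theorem 3 shows that, without resets, a bound in terms of $\log N$ is impossible.

**Markov and history-dependent policies.** For a known MDP and an additive objective, Markov policies lose nothing (Derman and Strauch, 1966). For objectives defined on whole trajectories they can lose (Mutti et al., 2022). Our construction exploits such an objective: the total weight of the models under which a path fails.

**Tools from online learning.** Our conversion runs multiplicative weights over candidate costs, as in apprenticeship learning (Syed and Schapire, 2007), with the update of Cesa-Bianchi et al. (2007). It penalizes model error as in offline RL (Yu et al., 2020). It estimates transitions in Hellinger distance as in Foster et al. (2021), and makes the estimate lazy by the sampling rule of Geulen et al. (2010).

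## 2 Problem Formulation

### 2.1 Discounted MDPs and Model Classes

An MDP $M$ has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition vectors $P^M_{s,a}$, and deterministic rewards in $[0,1]$. We write $V^\pi$, $V^\star$ and $Q^\star$ for its usual discounted value functions, and
$$\Delta^M(s,a)=V^\star(s)-Q^\star(s,a)\in[0,H].$$
A *class* $\mathcal M$ is a set of MDPs that share $\mathcal S$, $\mathcal A$, $\gamma$ and the initial state $s_1$.

### 2.2 Online Learning without Resets

At step $t$, the learner uses the history and its own randomness to choose a stationary, possibly randomized policy $\pi_t$. It draws $a_t\sim\pi_t(\cdot\mid s_t)$, then observes the reward $r_t$ and the state $s_{t+1}$. It may know $\mathcal M$ and $T$, and it keeps running after step $T$.

### 2.3 Problem: Comparing the Regrets

Define
$$R=\mathbb E\sum_{t=1}^T\big(V^\star(s_t)-V^{\pi_t}(s_t)\big),\qquad R_{\rm NS}=\mathbb E\sum_{t=1}^T\Big(V^\star(s_t)-\sum_{i\ge0}\gamma^ir_{t+i}\Big).$$
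Their minimax values over $\mathcal M$ are $R^\star$ and $R^\star_{\rm NS}$. We also use the cumulative gap and the switching cost,
$$G=\mathbb E\sum_{t=1}^T\Delta^M(s_t,a_t),\qquad {\rm Sw}=\mathbb E\,\#\{t<T:\pi_{t+1}\ne\pi_t\}.$$

**Lemma 1.** *For every learner and every MDP,*
$$G\le R,\qquad |R_{\rm NS}-HG|\le H^2,\qquad |R-HG|\le H^2(1+{\rm Sw}).$$

The last two inequalities are the comparison of Ji and Li, in expectation.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $c,C$ denote positive absolute constants. For distributions $p,q$ and a function $f$, let $pf=\sum_sp(s)f(s)$ and $h(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. Recall that $\sqrt h$ is a metric and that $h(p,q)\le\min\{2,{\rm KL}(p\|q)\}$.

## 3 Construction and Algorithm

### 3.1 The lane MDP

A *trap with password $y$* is a state with reward $0$. There, action $y$ leads to an absorbing exit state with reward $1$, and every other action stays in the trap.

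Fix integers $m\ge8$ and $n$. A *lane* is a subset of $[n]$. A *random lane* contains each element independently with probability $1/m$. For $(j,y)\in[n]^2$, the MDP $M_{j,y}$ has action set $[\max\{n,2^m\}]$ and a trap with password $y$. All rewards outside the trap equal $1$. The process begins in a start state and runs in rounds of $m+2$ steps.

1. **Start.** A random lane $L$ is drawn, and the next state is the test state $(L)$.
2. **Test.** If $j\in L$, the test fails. Otherwise it passes with probability $1/2$. After a failure, the process crosses $m$ idle states and returns to the start. After a pass, one random lane is added to $L$ and the two are shuffled uniformly. The resulting ordered list is the state at level $1$.
3. **Level $i\in[m]$.** The state is an ordered list of $2^i$ lanes, and action $a$ selects position $a$ modulo $2^i$.
   - If the selected lane contains $j$, the next state is the trap.
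   - Otherwise, if $i<m$, then $2^i$ independent random lanes are added and the whole list is shuffled uniformly. This gives the state at level $i+1$.
   - Otherwise, if $i=m$, the process returns to the start.

A learner that remembers the tested lane is always safe. A stationary policy chosen before the round cannot tell old lanes from new ones, so it selects about $m/2$ different lanes. Their union contains $j$ with constant probability.

The test, however, reveals only $O(1/m)$ nats about $j$, and the trap makes it too costly to learn faster by trying untested lanes. The situation therefore persists for about $m\log n$ rounds. With $m\asymp H$, each round contributes order $H^2$ to $R$.

### 3.2 Conversion by overriding one state

The converted learner must announce a stationary policy that agrees with the base learner's current action. It announces a pessimistic policy, modified at the current state only.

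**Algorithm 1.** The inputs are a finite class $\mathcal M$, a base learner and $\epsilon\in(0,1]$. Set
$$\kappa=\frac{\epsilon}{16},\qquad\eta=\frac{\kappa}{8H},\qquad\beta=\frac{1+2\kappa}{1-2\kappa}.$$
Let $\mu_1,\nu_1,\lambda_1$ be uniform on $\mathcal M$, and draw a reference model $\widehat M_1\sim\lambda_1$. At each step $t$:

1. Obtain the base learner's action $a_t$.
2. For each $M\in\mathcal M$, define the cost
$$c_t^M(s,a)=(1+2\kappa)\frac{\Delta^M(s,a)}H+\min\Big\{2,\ \frac5\kappa\,h\big(P^M_{s,a},P^{\widehat M_t}_{s,a}\big)\Big\}\in[0,4].$$
Let $J_t^{M,\pi}(s)\in[0,4H]$ be the expected discounted sum of $c_t^M$ from $s$, under $\pi$ and the transitions of $\widehat M_t$.
3. Find a deterministic policy $\sigma_t$ that minimizes $\sum_M\mu_t(M)J_t^{M,\pi}$ at all states. This is an ordinary MDP. Denote its optimal cost function by $J_t$.
4. Let $\pi_t(s_t)=a_t$, and let $\pi_t=\sigma_t$ elsewhere. Execute $a_t$ and pass the outcome to the base learner.
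5. Put $g_t(M)=J_t^{M,\pi_t}(s_t)/H$, $x_t(M)=c_t^M(s_t,a_t)$ and $z_t=g_t-\beta x_t$. Update $\mu_{t+1}(M)\propto\mu_t(M)(1+\eta z_t(M))$.
6. Put $p_t=\sum_M\nu_t(M)P^M_{s_t,a_t}$ and $\ell_t(M)=h(P^M_{s_t,a_t},p_t)/4$. Update
$$\nu_{t+1}(M)\propto\nu_t(M)P^M_{s_t,a_t}(s_{t+1}),\qquad\lambda_{t+1}(M)\propto\lambda_t(M)(1-\ell_t(M)).$$
With probability $\ell_t(\widehat M_t)$, draw $\widehat M_{t+1}\sim\lambda_{t+1}$. Otherwise keep $\widehat M_{t+1}=\widehat M_t$.

## 4 Main Results

**Theorem 1 (lower bound).** *There are absolute constants $c,C_0>0$ with the following property. For every $\gamma\in[1/2,1)$ and $N\ge C_0H^{24}$, there is a class of at most $N$ MDPs such that, for all $T\ge1$,*
$$R^\star_{\rm NS}=0\qquad\text{and}\qquad R^\star\ge c\min\{HT,\ H^3\log N\}.$$
*All members have the same rewards and satisfy $\max V^\star-\min V^\star\le1$.*

**Theorem 2 (conversion).** *Let $\mathcal M$ be any class of $N\ge2$ MDPs, and let $\epsilon\in(0,1]$. For any base learner, Algorithm 1 takes the same actions as that learner. For every $M\in\mathcal M$ and every $T$, it satisfies*
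$$R\le(1+\epsilon)R_{\rm NS}+\frac{CH^3\log N}{\epsilon}.$$

**Optimal burn-in cost.** On the class of Theorem 1, the two theorems give $R^\star=\Theta(\min\{HT,H^3\log N\})$ at every $T$. Since $R^\star_{\rm NS}=0$ there, a larger multiplicative factor cannot reduce the additive term. Allowing the conversion to change the actions does not help either.

**Infinite classes.** Theorem 2 extends by covering.

**Corollary 1.** *Fix $T$ and a class $\mathcal M$. Suppose that $N\ge2$ MDPs approximate every member of $\mathcal M$ to within $T^{-2}$, in each reward and in the $\ell_1$ norm of each transition vector. Then Algorithm 1, run with these $N$ MDPs, satisfies the bound of Theorem 2 on all of $\mathcal M$. For all MDPs with $S$ states and $A$ actions, the additive term is $O(S^2AH^3\log(2ST)/\epsilon)$.*

**The limit of slow switching.** Theorem 2 cannot be obtained by first making the learner switch rarely.

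**Theorem 3.** *Let $\gamma\ge1/2$ and $T\ge8H$. There is a class of at most $T^2$ MDPs on which one learner has $R_{\rm NS}=0$ and $R\le H^2$. On this class, every learner with ${\rm Sw}\le T/64$ on all members has worst-case $R$ and worst-case $R_{\rm NS}$ at least $HT/64$.*

**The opposite direction.** The stationary regret can be much the smaller one.

**Theorem 4.** *Every learner satisfies $R_{\rm NS}\le HR+H^2$. For $\gamma\ge1/2$ and $T\ge CH^2$, there is a class of two MDPs with $R^\star\le2\sqrt T$ and $R^\star_{\rm NS}\ge cH\sqrt T$.*

**Small state spaces.** Given a bound $B\ge1$ on the span of $V^\star$, Zamir et al. (2026) bound $\sum_t((1-\gamma)V^\star(s_t)-r_t)$ by $\widetilde O(\sqrt{BSAT}+BS^2A)$, with no power of $H$. The correspondingly normalized stationary regret $R/H$ admits no such bound.

**Proposition 1.** *For $\gamma\ge1/2$ and $S\ge6$, there is a class with at most $S$ states, two actions and $V^\star\equiv H$ such that, for all $T$, $R^\star_{\rm NS}=0$ and $R^\star\ge c\min\{HT,SH^2\}$.*

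## 5 Analysis Overview

### 5.1 Additional notation

The *null model* is the lane MDP with $j=0$, an index that lies in no lane. We write $\mathbb E_0$ and $\mathbb E_{j,y}$ for expectations in the null model and in $M_{j,y}$. Let $\mathcal E_t$ be the event that none of $s_1,\dots,s_t$ is the trap. Let $D^\pi(j)$ be the probability that a stationary policy $\pi$, run from the start state of $M_{j,y}$, enters the trap within one round. It does not depend on $y$.

### 5.2 Proof overview for Theorem 1

The central lemma says that every stationary policy fails on a constant fraction of any sufficiently diffuse weighting of the models.

**Lemma 2.** *For every stationary $\pi$ and every $w\in\mathbb R_+^n$,*
$$\sum_jw(j)D^\pi(j)\ge\tfrac1{16}\|w\|_1-m^3\|w\|_2.$$

We apply it to likelihood weights, which remain diffuse for order $m^2\log n$ steps.

**Lemma 3.** *For every learner and every $t$, there is a vector $w_t\in\mathbb R_+^n$, determined by $(s_1,a_1,\dots,s_t)$, such that*
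$$\tfrac1n\,\mathbb E_{j,y}[F\,\mathbf 1_{\mathcal E_t}]=\mathbb E_0[F\,w_t(j)]$$
*for all $j,y$ and all nonnegative functions $F$ of $(s_1,\pi_1,a_1,\dots,s_t,\pi_t)$. Moreover, $\mathbb E_0\|w_t\|_2^2\le 2e^{t/m^2}/n$.*

These two lemmas handle learners that avoid the trap. The next one handles the rest.

**Lemma 4.** *Let $H\ge2$ and $n\ge8H$. Draw an MDP from a prior under which the password is uniform on $[n]$ and independent of the rest of the MDP.*

*(a) For every fixed stationary $\pi$, the mean of $V^\pi({\rm trap})$ is at most $H^2/n$.*

*(b) If a learner enters the trap by step $\lceil T/2\rceil$ with probability at least $p$, then the prior means of $R$ and $R_{\rm NS}$ are both at least $pH\min\{T,n\}/16$.*

### 5.3 Proof overview for Theorem 2

Let $M$ be the true model and $h_t=h(P^M_{s_t,a_t},P^{\widehat M_t}_{s_t,a_t})$. A bar denotes the average under $\mu_t$. The reference model is accurate along the trajectory and rarely changes.

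**Lemma 5.** *$\mathbb E\sum_{t\le T}h_t\le14\log N$ and $\mathbb E\,\#\{t\le T:\widehat M_{t+1}\ne\widehat M_t\}\le\frac32\log N$.*

The costs in Algorithm 1 are pessimistic, even at state-action pairs that are never visited.

**Lemma 6.** *$V^\star(s_t)-V^{\pi_t}(s_t)\le H^2g_t(M)$.*

Finally, the cost of the announced policy is bounded by the cost of the current action plus a term that telescopes.

**Lemma 7.** *$\bar g_t\le\bar x_t+\gamma\big(P^{\widehat M_t}_{s_t,a_t}J_t-J_t(s_t)\big)$.*

The update of $\mu_t$ transfers this averaged inequality to the true model. All proofs are in the appendices.

## 6 Discussion

The comparison of Ji and Li extends to all learners once their policies are suitably redefined away from the current state. For finite classes, the worst-case additive price is $\Theta(H^3\log N)$.

Our results hold in expectation. Algorithm 1 evaluates a policy for every candidate model at every step, so it is not efficient for large classes. The lane MDP has exponentially many actions and doubly exponentially many states, and we do not determine the price when the number of actions is bounded. In terms of $S$ and $A$, a gap remains between Proposition 1 and Corollary 1. We also leave open whether the factor $1+\epsilon$ can be replaced by $1$.

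## A Supporting Lemmas

### A.1 Proof of Lemma 1

Let $u_t\in[0,H]$ be the expectation of the $t$-th summand of $R_{\rm NS}$. The Bellman equation gives $u_t=\mathbb E\Delta^M(s_t,a_t)+\gamma u_{t+1}$. Summing yields $(1-\gamma)R_{\rm NS}=G+\gamma(u_{T+1}-u_1)$, which proves the second inequality.

Let $v_t=\mathbb E(V^\star-V^{\pi_t})(s_t)$ and $v_t'=\mathbb E(V^\star-V^{\pi_t})(s_{t+1})$, both in $[0,H]$. Then $v_t=\mathbb E\Delta^M(s_t,a_t)+\gamma v_t'$, so $G\le R$. Moreover,
$$(1-\gamma)R=G+\gamma\Big(v_T'-v_1+\sum_{t<T}(v_t'-v_{t+1})\Big).$$
The third inequality follows because $|v_t'-v_{t+1}|\le H\,\mathbb P(\pi_{t+1}\ne\pi_t)$. ∎

### A.2 A Change-of-Measure Lemma and Its Proof

Let $\phi(u)=u+\kappa u^2$. On $[0,1]$ it is convex, its slope lies in $[1,1+2\kappa]$, and $\phi(0)=0$.

**Lemma 8.** *For distributions $p,q$ and $f:\mathcal S\to[0,1]$,*
$$\phi(pf)\le q\,\phi(f)+\min\{2,\ 5h(p,q)/\kappa\}.$$

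*Proof.* The bound $2$ follows from $0\le\phi\le2$. Write $h=h(p,q)$ and $v={\rm Var}_q(f)$. We have
$$pf-qf=(p-q)(f-qf),\qquad p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q).$$
Cauchy–Schwarz gives $|pf-qf|\le h+2\sqrt{hv}$. Since $q\,\phi(f)=\phi(qf)+\kappa v$,
$$\phi(pf)-q\,\phi(f)\le2h+4\sqrt{hv}-\kappa v\le2h+4h/\kappa\le5h/\kappa.\qquad∎$$

## B Proof of Theorem 1

Take the lane MDPs with $m=\max\{8,\lceil H\rceil\}\le4H$ and $n=\lfloor\sqrt N\rfloor$. Choose $C_0$ so that $n\ge(128m^3)^4$.

**Step 1: optimal values.** A policy that knows $y$ loses at most one unit of reward, so $V^\star\ge H-1$ everywhere. Every reachable list contains the lane that passed the test, and that lane omits $j$. The learner that always selects it receives reward $1$ forever. Hence $R^\star_{\rm NS}=0$, and $V^\star=H$ at every state reachable before the trap.

**Step 2: the loss of a stationary policy.** Let $s$ be such a state, and let $\tau$ be the time at which $\pi$, started at $s$, enters the trap. Then
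$$V^\star(s)-V^\pi(s)=\mathbb E[\gamma^\tau]\,\big(H-V^\pi({\rm trap})\big).$$
The first factor depends on $j$ but not on $y$. Within $m+2$ steps, the process reaches either the trap or the start. Therefore $\mathbb P(\tau\le2m+4)\ge D^\pi(j)$.

Since $2m+4\le10H$ and $\gamma^H\ge1/4$, Lemma 4(a) gives
$$\frac1n\sum_y\big(V^\star(s)-V^\pi(s)\big)\ge c_1HD^\pi(j),\qquad c_1=4^{-10}/2.\tag{1}$$

**Step 3: two cases.** Fix a learner, and let $\mathbb P$ and $\mathbb E$ include a uniform draw of $(j,y)$. Set
$$T_0=\min\big\{\lceil T/2\rceil,\ \lfloor\tfrac12m^2\log n\rfloor\big\}.$$

If $\mathbb P(\mathcal E_{T_0})<1/2$, then by Lemma 4(b) the prior mean of $R$ is at least $H\min\{T,n\}/32$. This suffices, because $n\ge H^2\log n$.

Otherwise, fix $t\le T_0$. Lemma 3 gives
$$\mathbb E_0\|w_t\|_1=\mathbb P(\mathcal E_t)\ge\tfrac12,\qquad\mathbb E_0\|w_t\|_2\le\sqrt2\,n^{-1/4}\le\frac1{64m^3}.$$
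Whenever $w_t(j)>0$, the state $s_t$ is reachable in $M_{j,y}$, so (1) applies. Using Lemma 3, then (1), then Lemma 2,
$$\mathbb E\big[V^\star(s_t)-V^{\pi_t}(s_t)\big]\ge c_1H\,\mathbb E_0\sum_jw_t(j)D^{\pi_t}(j)\ge c_1H\Big(\frac1{32}-\frac1{64}\Big).$$
Summing over $t\le T_0$, the prior mean of $R$ is at least $c_1HT_0/64\ge c\min\{HT,H^3\log N\}$. ∎

## C Proof of Theorem 2

**Step 1: passing to the true transitions.** Define
$$\Phi_t=4H\,\phi\big(J_t/(4H)\big)\in[0,5H],\qquad\theta_t=\phi'\big(J_t(s_t)/(4H)\big)\in[1,1+2\kappa].$$
Convexity of $\phi$, followed by Lemma 8 with $f=J_t/(4H)$, gives
$$\theta_t\big(P^{\widehat M_t}_{s_t,a_t}J_t-J_t(s_t)\big)\le P^M_{s_t,a_t}\Phi_t-\Phi_t(s_t)+20Hh_t/\kappa.$$
Multiply Lemma 7 by $\theta_t$. Since $\bar g_t,\bar x_t\ge0$,
$$\bar g_t-(1+2\kappa)\bar x_t\le\gamma\big(P^M_{s_t,a_t}\Phi_t-\Phi_t(s_t)+20Hh_t/\kappa\big).\tag{2}$$

**Step 2: movement of the potential.** We have $|z_t|\le7$ and $7\eta\le\kappa$. For every $M'\in\mathcal M$,
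$$\mu_{t+1}(M')\ge\mu_t(M')\,\frac{1-\eta\beta x_t(M')}{1+\eta\bar g_t}\ge\mu_t(M')\big(1-\eta\beta x_t(M')-\eta\bar g_t\big).$$
If $\widehat M_{t+1}=\widehat M_t$, the functions $J_t^{M',\pi}\in[0,4H]$ do not change. Hence $J_t\le J_{t+1}+4H\eta(\beta\bar x_t+\bar g_t)$ at every state. Since $4H\eta=\kappa/2$ and $\phi$ is increasing and $2$-Lipschitz, in all cases
$$\Phi_t\le\Phi_{t+1}+\kappa(\beta\bar x_t+\bar g_t)+5H\,\mathbf 1\{\widehat M_{t+1}\ne\widehat M_t\}.\tag{3}$$

**Step 3: telescoping.** Take expectations in (2), using $\mathbb E[P^M_{s_t,a_t}\Phi_t]=\mathbb E[\Phi_t(s_{t+1})]$. Sum over $t\le T$ and apply (3) and Lemma 5. This gives
$$(1-\kappa)\,\mathbb E\sum_t\bar g_t\le(1+2\kappa+\kappa\beta)\,\mathbb E\sum_t\bar x_t+\frac{CH\log N}\kappa.$$
The choice of $\beta$ makes $1+2\kappa+\kappa\beta=(1-\kappa)\beta$. Therefore
$$\mathbb E\sum_t\bar z_t\le CH\log N/\kappa.\tag{4}$$

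**Step 4: from the average to the true model.** We have
$$0\ge\log\mu_{T+1}(M)=-\log N+\sum_t\log(1+\eta z_t(M))-\sum_t\log(1+\eta\bar z_t).$$
Use $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, together with $\eta z_t^2\le\kappa(g_t+\beta x_t)$. The result is
$$(1-\kappa)\sum_tg_t(M)\le(1+\kappa)\beta\sum_tx_t(M)+\frac{\log N}\eta+\sum_t\bar z_t.$$
By Lemma 5, $\mathbb E\sum_tx_t(M)\le(1+2\kappa)G/H+70\log N/\kappa$. Combining these bounds with (4) and Lemma 6,
$$R\le\frac{(1+\kappa)(1+2\kappa)^2}{(1-\kappa)(1-2\kappa)}\,HG+\frac{CH^3\log N}\kappa.\tag{5}$$
The first fraction is convex in $\kappa$, equals $1$ at $0$, and is below $2$ at $1/16$. It is thus at most $1+16\kappa=1+\epsilon$. Finally, $HG\le R_{\rm NS}+H^2$ by Lemma 1. ∎

## D Proofs of Lemmas 2–4

### D.1 Proof of Lemma 2

Generate a round of the null model, conditioned on a pass, as follows. Draw independent random lanes $L_1,\dots,L_{2^m}$, where $L_1$ is the tested lane. Level $i$ displays
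$$(L_{\varsigma_i(1)},\dots,L_{\varsigma_i(2^i)}),$$
where the $\varsigma_i$ are independent uniform permutations of $[2^i]$. Let $k_i$ be the index of the lane that $\pi$ selects at level $i$, and let $U=\bigcup_iL_{k_i}$.

Use the same lanes, permutations and action draws in $M_{j,y}$. There the test passes with probability $\frac12\mathbf 1\{j\notin L_1\}$, and after a pass the trap is entered exactly when $j\in U$. Writing $w(B)=\sum_{j\in B}w(j)$, we obtain
$$\sum_jw(j)D^\pi(j)=\tfrac12\mathbb E\,w(U\setminus L_1)\ge\tfrac12\big(\mathbb E\,w(U)-\|w\|_1/m\big).\tag{6}$$

**Step 1: many distinct indices are selected.** The lanes are i.i.d., so the list displayed at level $i$ is independent of $\varsigma_i$. The selected position depends only on that list and on fresh randomness. Hence $k_i$ is uniform on $[2^i]$.

Let $I=\{i:k_i>2^{i-1}\}$. Then $\mathbb E|I|=m/2$, and the indices $k_i$ with $i\in I$ are distinct.

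**Step 2: all lanes have nearly the same weight and overlap.** Let $Z$ be the maximum, over all $k\ne k'$, of
$$\big|w(L_k)-\|w\|_1/m\big|\qquad\text{and}\qquad\big|w(L_k\cap L_{k'})-\|w\|_1/m^2\big|.$$
These are the absolute values of at most $4^m$ centered variables. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $\|w\|_2^2/4$. Therefore
$$\mathbb EZ\le\tfrac12\|w\|_2\sqrt{2\log(2\cdot4^m)}\le\sqrt m\,\|w\|_2.$$

**Step 3: the union is large.** With $q=|I|\le m$, Bonferroni's inequality gives
$$w(U)\ge q\Big(\frac{\|w\|_1}m-Z\Big)-\binom q2\Big(\frac{\|w\|_1}{m^2}+Z\Big)\ge\frac{q\|w\|_1}{2m}-m^2Z.$$
So $\mathbb E\,w(U)\ge\|w\|_1/4-m^{5/2}\|w\|_2$. Insert this in (6) and use $m\ge8$. ∎

### D.2 Proof of Lemma 3

To each completed test of a lane $L$, assign the factor $1$ if $j\notin L$, the factor $2$ if $j\in L$ and the test failed, and the factor $0$ if $j\in L$ and the test passed. Let $nw_t(j)$ be the product of these factors, multiplied by the indicator that $j$ lies in no lane selected before step $t$.

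On histories that avoid the trap, $nw_t(j)$ is the likelihood ratio of $M_{j,y}$ to the null model. This proves the identity.

In the null model, tests occur at fixed times and their factors are independent. Each factor has second moment $(1-1/m)+2/m=1+1/m$. At most $1+t/m$ tests are completed by step $t$. Hence
$$\mathbb E_0(nw_t(j))^2\le(1+1/m)^{1+t/m}\le2e^{t/m^2}.$$
Summing over $j$ finishes the proof. ∎

### D.3 Proof of Lemma 4

Suppose the password is uniform on $n'$ values. Any strategy, stationary or not, leaves the trap within $i$ steps with probability at most $i/n'$. Its expected discounted return is therefore at most $\sum_ii\gamma^i/n'\le H^2/n'$. This proves (a).

For (b), condition on entering the trap at a step $\tau\le\lceil T/2\rceil$. The password is still uniform at that moment. Fix an integer $0\le u<\min\{T,n\}/2$, so that $\tau+u\le T$.

With probability at least $1/2$, the learner is still in the trap at step $\tau+u$. The password is then conditionally uniform on at least $n/2$ values. Since $V^\star({\rm trap})=H-1$, the conditional mean of the summand of either regret is at least
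$$H-1-2H^2/n\ge H/4.$$
There are at least $\min\{T,n\}/2$ values of $u$, and all other summands have nonnegative conditional means. ∎

## E Proofs of Lemmas 5–7

### E.1 Proof of Lemma 5

The product $\prod_tp_t(s_{t+1})$ is the average of the $N$ likelihoods, so it is at least $1/N$ times the likelihood of $M$. Hence
$$\mathbb E\sum_th(P^M_{s_t,a_t},p_t)\le\mathbb E\sum_t{\rm KL}(P^M_{s_t,a_t}\|p_t)\le\log N.\tag{7}$$

The reference models do not affect the trajectory, so condition on the trajectory. Put $b_t=\sum_{M'}\lambda_t(M')\ell_t(M')$. If $\widehat M_t\sim\lambda_t$, then $\widehat M_{t+1}$ has law
$$\lambda_t(1-\ell_t)+b_t\lambda_{t+1}=\lambda_{t+1}.$$
By induction, $\widehat M_t\sim\lambda_t$ for all $t$, and a redraw occurs at step $t$ with probability $b_t$.

Since $\lambda_{T+1}(M)\le1$ and $\ell_t\le1/2$,
$$\sum_tb_t\le-\sum_t\log(1-b_t)\le\log N+2\sum_t\ell_t(M).$$
By (7), $\mathbb E\sum_tb_t\le\frac32\log N$, which bounds the number of changes. The triangle inequality gives $h_t\le8\ell_t(M)+8\ell_t(\widehat M_t)$. So $\mathbb E\sum_th_t\le2\log N+12\log N$. ∎

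### E.2 Proof of Lemma 6

Let $f=(V^\star-V^{\pi_t})/H$, which takes values in $[0,1]$. For each state $s$ and $a=\pi_t(s)$, we have $f(s)=\Delta^M(s,a)/H+\gamma P^M_{s,a}f$. The slope bound on $\phi$, the inequality $\phi(\gamma u)\le\gamma\phi(u)$ and Lemma 8 give
$$\phi(f(s))\le(1+2\kappa)\frac{\Delta^M(s,a)}H+\gamma\,\phi(P^M_{s,a}f)\le c_t^M(s,a)+\gamma P^{\widehat M_t}_{s,a}\phi(f).$$
Iterating yields $f\le\phi(f)\le J_t^{M,\pi_t}$. At $s_t$, this is the claim. ∎

### E.3 Proof of Lemma 7

Put $\alpha=\bar x_t+\gamma P^{\widehat M_t}_{s_t,a_t}J_t-J_t(s_t)$. Optimality of $J_t$ implies $\alpha\ge0$.

The Bellman residual of $J_t$ under $\pi_t$ equals $\alpha$ at $s_t$ and vanishes elsewhere. The expected discounted number of visits to $s_t$ is at most $H$. Therefore $H\bar g_t\le J_t(s_t)+H\alpha$. Divide by $H$ and substitute the definition of $\alpha$. ∎

## F Proofs of the Remaining Results

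### F.1 Proof of Corollary 1

Let $M'$ approximate the true MDP $M$. In both MDPs, feed the base learner the rewards of $M$. This defines a valid base learner in $M'$, so (5) holds there.

The laws of the first $T$ steps in $M$ and $M'$ differ by at most $1/T$ in total variation. The functions $V^\pi$, $V^\star$ and $Q^\star$ differ by at most $2H^2/T^2$. Thus $R$ and $G$ each differ by at most $H+4H^2/T\le5H^2$, and (5) holds in $M$ with a larger constant. Apply Lemma 1.

For tabular MDPs, round rewards to multiples of $T^{-2}$ and probabilities to multiples of $1/(ST^2)$. This gives $\log N=O(S^2A\log(2ST))$. ∎

### F.2 Proof of Theorem 3

Use the action set $[T]$ and $K=\lfloor T/8\rfloor\ge T/16$ rounds. Round $k$ visits a state $o_k$, then a hint state $(k,b)$ with $b\in\{0,1\}$, then a decision state $d_k$ at step $3k$. After round $K$, the process is absorbed at the exit. All rewards outside the trap are $1$.

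In the model $M_0$, hints are independent fair bits and all actions are safe. The model $M_{k,b,y}$ differs from $M_0$ in round $k$. Its hint there is $b$, and an action at $d_k$ whose parity is not $b$ leads to the trap, which has password $y\in[T]$. There are $1+2KT\le T^2$ models.

**A good learner.** Let $\pi_t$ play, at every state, an action whose parity is the latest hint. This learner never enters the trap, so $R_{\rm NS}=0$. In $M_{k,b,y}$, the loss of $\pi_t$ is at most $H\gamma^{3k+1-t}$ for $t\le3k$ and zero afterwards. In $M_0$ it is always zero. Hence $R\le H^2$.

**Slow learners.** In $M_0$, the policy $\pi_{3k-2}$ is independent of the $k$-th hint. So
$$\mathbb P_{M_0}(a_{3k}\text{ disagrees with the hint})\ge\tfrac12-\mathbb P_{M_0}(\pi_{3k}\ne\pi_{3k-2}).$$
If ${\rm Sw}\le T/64\le K/4$, the average of the left side over $k$ is at least $1/4$.

For fixed $k$ and uniform $b$, the history through $a_{3k}$ has the same law in $M_{k,b,y}$ as in $M_0$. Under uniform $(k,b,y)$, the learner therefore enters the trap by step $3K+1\le T/2$ with probability at least $1/4$. Apply Lemma 4(b) with $n=T$. ∎

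### F.3 Proof of Theorem 4

Lemma 1 gives $R_{\rm NS}\le HG+H^2\le HR+H^2$.

For the example, put $K=\lfloor\sqrt T\rfloor$ and $\alpha=1/(8\sqrt T)$. There are two actions, and the two models are indexed by $b\in\{1,2\}$. The process starts at $u_1$.

- At $u_i$ with $i\le K$, action $1$ gives reward $0$ and leads to $u_{i+1}$, or to $v_b$ if $i=K$. Action $2$ gives reward $1$ and leads to $f_{i+1}$.
- The states $f_i$, $v_1$ and $v_2$ give reward $1$. For $i\le K$, $f_i$ leads to $f_{i+1}$. The states $f_{K+1}$, $v_1$ and $v_2$ lead to $e_0$.
- For $i\in\{0,1\}$, the state $e_i$ gives reward $i$. The next state is $e_1$ with probability $\frac12+\alpha$ under action $b$ and $\frac12-\alpha$ under the other action, and is $e_0$ otherwise.

Action $1$ has gap $1$ at each $u_i$. The wrong action has gap $2\gamma\alpha\ge\alpha$ at $e_0$ and $e_1$.

**Upper bound.** At step $t\le K$, announce the policy that takes action $1$ at $u_t$ and action $2$ elsewhere. After seeing $v_b$, always take action $b$. The loss at step $t\le K$ is at most $1+2\alpha H\gamma^{K-t}$, and it is zero afterwards. So $R\le K+2\alpha H^2\le2\sqrt T$.

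**Lower bound.** The event $B$ that the first $K$ actions all equal $1$ has the same probability in both models. If this probability is at least $1/2$, then $G\ge K/2$.

Otherwise, condition on $B^c$. The two laws of the history then have KL divergence at most $32\alpha^2T=1/2$, so their total variation distance is at most $1/2$. At each step $t\ge K+2$, the conditional probability of the wrong action, averaged over $b$, is at least $1/4$. The average of $G$ is therefore at least $\alpha(T-K-1)/8$.

In both cases $G\ge c\sqrt T$ for some $b$. For $T\ge CH^2$, the claim follows from $R_{\rm NS}\ge HG-H^2$. ∎

### F.4 Proof of Proposition 1

Let $k=\lfloor S/3\rfloor\ge2$, and index the models by $b\in\{1,2\}^k$ with $b_1=1$. The process starts at $d_1$. At $d_i$, the reward is $\mathbf 1\{a=b_i\}$. For $i<k$, the process moves from $d_i$ to the hint state $(i+1,b_{i+1})$ with probability $1-\gamma$, and otherwise stays. Both hint states $(i,\cdot)$ give reward $1$ and lead to $d_i$. The state $d_k$ is absorbing. Thus $V^\star\equiv H$, and following the hints gives $R_{\rm NS}=0$.

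Draw $b$ uniformly. When $s_t=d_i$ with $i<k$, the value $b_{i+1}$ is independent of $\pi_t$. The expected discounted number of later visits to $d_{i+1}$ is at least
$$\frac\gamma{1+\gamma}\cdot\frac{\gamma}{1-\gamma^2}\ge\frac H{12}.$$
The expected loss of $\pi_t$ is therefore at least $H/24$.

Let $T_1=\min\{T,\lceil(k-1)H/2\rceil\}$. The expected number of moves to hint states before step $T_1$ is at most $(k-1)/2$. By Markov's inequality, with probability at least $1/2$ there are fewer than $k-1$ such moves. On that event, at least half of the first $T_1$ steps are spent at states $d_i$ with $i<k$. Hence $R^\star\ge HT_1/96\ge c\min\{HT,SH^2\}$. ∎
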